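\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\title{Sharp Learning Rates for Loss Descent\\ of the Projector Splitting Integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projector splitting integrator, known in physics as one-site TDVP, solves some of its subproblems backward in time. It is therefore often avoided for gradient flows and low-rank training. We determine when the unmodified integrator decreases the loss, uniformly in the singular values. Let $h$ be the learning rate and $c_l$ the Lipschitz constant of the gradient. On matrices, the loss never increases if $hc_l\le\ln\frac{1+\sqrt5}{2}$. On tensor trains of order $d$, the critical value of $hc_l$ has order $d^{-1/4}$ for smooth losses, and order $1/\log d$ for quadratic losses and for imaginary-time evolution. We prove matching upper and lower bounds in both cases. The backward-corrected integrator admits order $1/\log d$ for all smooth losses. On Tucker tensors the critical value is zero, even for strongly convex quadratic losses. For matrices and tensor trains we also prove convergence, with exact and with stochastic gradients, without basis augmentation or truncation.
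\end{abstract}

\noindent\textbf{Key words.} Dynamical Low-Rank Training, Projector Splitting Integrator, Tensor Trains, Gradient Flows, Time-Dependent Variational Principle

\smallskip
\noindent\textbf{AMS subject classifications.} 65L05, 65L20, 15A69, 68T07, 90C26

\section{Introduction}

Many large minimization problems are solved by following a gradient flow on a manifold of low-rank matrices or tensors. Examples are dynamical low-rank training of neural networks \cite{dlrt} and the imaginary-time evolution of quantum states \cite{haegeman}. These manifolds are strongly curved where singular values are small. A useful integrator must be \emph{robust}, meaning that its guarantees do not depend on the singular values.

The projector splitting integrator (PSI) of Lubich and Oseledets \cite{lo} has a robust error bound \cite{klw}, and it extends to tensor trains \cite{lov,haegeman} and Tucker tensors \cite{lvw}. For minimization, however, the basic requirement is that a step decreases the loss. Every second substep of the PSI runs backward in time and moves uphill. Kusch, Schotth\"ofer, and Walter \cite[Section~5.2]{ksw} consider whether a full step nevertheless descends, and find that the standard estimates do not decide this. Their estimate for the backward-corrected PSI (bc-PSI) of \cite{beku} is also inconclusive. They therefore add a basis augmentation and a truncation, and their convergence theorem assumes summable truncation errors.

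Truncation errors also enter the dissipation results for the augmented basis-update \& Galerkin integrators \cite{ckl,cls,ks}. Stability results for projector splitting concern particular discretizations of the substeps, for parabolic equations \cite{beku,knv} or linear model problems \cite{kec,zh1}. Other work regroups the splitting so that no backward substep occurs \cite{bfn,zh2}. To our knowledge, no robust descent theorem is known for the PSI with exactly solved substeps, even for matrices. This is the form studied in \cite{ksw} and used in physics.

In this work, we settle the question for matrices, tensor trains, and Tucker tensors. The matrix PSI is a robust descent method. So is the tensor train PSI, and we find the exact order of its critical learning rate in the number of cores. This order is different for quadratic and for general smooth losses. The Tucker PSI is not a robust descent method at any learning rate.

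The tensor train analysis uses two orthogonal decompositions of the space visited by a sweep. We combine them with the dyadic argument of the Rademacher--Menshov theorem and the logarithmic bound for triangular truncation \cite{kp}. The latter has been applied to Gauss--Seidel and cyclic coordinate descent for quadratic problems in \cite{oswald,sunhong}. In our setting the subspaces overlap, and the forward and backward flows do not cancel on the overlaps. The resulting drift determines the critical learning rate.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:integrators} recalls the integrators. Section~\ref{sec:result} states the main result. Section~\ref{sec:descent} proves descent and convergence, and Section~\ref{sec:examples} gives the matching counterexamples.

\section{Background and Notation}\label{sec:background}

\subsection{Training as a Gradient Flow}
Let $\mathcal H=\R^{n_1}\otimes\dots\otimes\R^{n_d}$, $d\ge2$, with the Frobenius inner product and norm. Linear maps carry the operator norm. A loss $\ell:\mathcal H\to\R$ is \emph{$c_l$-smooth} if $\nabla\ell$ is Lipschitz continuous with constant $c_l>0$. Then
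\begin{equation}\label{eq:taylor}
|\ell(Z')-\ell(Z)-\langle\nabla\ell(Z),Z'-Z\rangle|\le\tfrac{c_l}{2}\|Z'-Z\|^2 .
\end{equation}
The loss is \emph{quadratic} if its Hessian is constant. Convexity is not assumed. Training discretizes $\dot W=-\nabla\ell(W)$ with a learning rate $h>0$. Throughout,
\[
\eta=hc_l,\qquad m=\lceil\log_2d\rceil .
\]

\subsection{Dynamical Low-Rank Approximation}
The $i$th unfolding of a tensor is the matrix whose rows are indexed by the first $i$ modes. The ranks of these matrices, for $1\le i<d$, are the tensor train ranks. The case $d=2$ is that of low-rank matrices. Dynamical low-rank approximation \cite{kl} replaces the gradient flow by
\[
\dot Y=-P(Y)\nabla\ell(Y),
\]
where $P(Y)$ projects orthogonally onto the tangent space of the manifold of tensors with the ranks of $Y$. Let $\cU_i(Y)$ and $\cV_i(Y)$ be the column and row spaces of the $i$th unfolding, with $\cU_0(Y)=\cV_d(Y)=\R$. The tangent space is \cite{lov}
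\begin{equation}\label{eq:tangent}
\sum_{i=1}^d\cU_{i-1}(Y)\otimes\R^{n_i}\otimes\cV_i(Y).
\end{equation}

\section{Projector Splitting for Low-Rank Training}\label{sec:integrators}

\subsection{The PSI for Matrices and Tensor Trains}
We describe the integrator of \cite{lo,lov} in terms of subspaces. Fix ranks with $r_0=r_d=1$, $r_i\le r_{i-1}n_i$, and $r_{i-1}\le n_ir_i$. A right-orthogonal representation of $Y_0$ provides spaces $\cV_i$ of dimension $r_i$ such that
\[
\cV_d=\R,\qquad \cV_{i-1}\subset\R^{n_i}\otimes\cV_i\quad(2\le i\le d),\qquad Y_0\in\R^{n_1}\otimes\cV_1 .
\]
Set $\cU_0=\R$ and $z_0=Y_0$. For $i=1,\dots,d$, do the following.
\begin{enumerate}
\item \emph{Forward step.} Let $P_i$ be the orthogonal projector onto $\cK_i=\cU_{i-1}\otimes\R^{n_i}\otimes\cV_i$. Solve
\begin{equation}\label{eq:forward}
\dot y_i=-P_i\nabla\ell(y_i)\quad\text{on }[0,h],\qquad y_i(0)=z_{i-1}.
\end{equation}
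\item \emph{Basis update.} If $i<d$, a QR decomposition gives a space $\cU_i\subset\cU_{i-1}\otimes\R^{n_i}$ of dimension $r_i$ with $y_i(h)\in\cS_i:=\cU_i\otimes\cV_i$. Let $B_i$ be the orthogonal projector onto $\cS_i$. We put $B_0=B_d=0$.
\item \emph{Backward step.} Solve the terminal value problem
\begin{equation}\label{eq:backward}
\dot x_i=-B_i\nabla\ell(x_i)\quad\text{on }[0,h],\qquad x_i(h)=y_i(h),
\end{equation}
and set $z_i=x_i(0)$.
\end{enumerate}
The result is $Y_1=z_d=y_d(h)$. Rank-deficient tensors are allowed, and our descent results hold for every admissible choice of $\cU_i$ and $\cV_i$.

For $d=2$, the curves $y_1$, $x_1$, and $y_2$ are the $K$-, $S$-, and $L$-steps. In this case we write $Y_{1/2}=y_1(h)$.

\subsection{The Backward-Corrected PSI}
The bc-PSI \cite{beku,ksw} replaces the backward step by a projection. In the notation above,
\[
z_i=B_iz_{i-1}\quad(i<d),\qquad Y_1=z_d=y_d(h).
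\]
For $d=2$ this is the method of \cite[Section~3.3]{ksw}.

\subsection{The PSI for Tucker Tensors}
We need the integrator of \cite{lvw} only when the multilinear rank is full between substeps. For $i=1,\dots,d$, regard the current tensor as a matrix with rows indexed by mode $i$, and perform one $K$-step and one $S$-step. This gives a new column space $\mathcal W_i\subset\R^{n_i}$. Finally, the core step follows the gradient flow restricted to $\mathcal W_1\otimes\dots\otimes\mathcal W_d$ forward for time $h$.

\section{The Result: Critical Learning Rates}\label{sec:result}

Fix an integrator, an order $d$, and a class of losses. The \emph{critical value} $\eta_*$ is the supremum of all $\bar\eta\ge0$ such that $hc_l\le\bar\eta$ implies $\ell(Y_1)\le\ell(Y_0)$. The implication must hold for all mode sizes, ranks, initial values, and $c_l$-smooth losses in the class. Thus $\eta_*>0$ says that the integrator is a robust descent method.

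\begin{theorem}[Critical learning rates]\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $d\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For the matrix PSI and smooth losses, $\ln\frac{1+\sqrt5}{2}\le\eta_*\le4\sqrt2$.
\item For the tensor train PSI and smooth losses,
\[
\frac{1}{300\,d^{1/4}}\le\eta_*\le\frac{C}{d^{1/4}} .
\]
\item For the tensor train PSI and quadratic losses,
\[
\frac{1}{100\lceil\log_2d\rceil}\le\eta_*\le\frac{C}{\ln d} .
\]
The same bounds hold for the energy in imaginary-time TDVP, with $c_l$ replaced by the spectral width of the Hamiltonian.
\item For the tensor train bc-PSI and smooth losses, $\eta_*\ge1/(100\lceil\log_2d\rceil)$.
\item For the PSI on Tucker tensors of order three, $\eta_*=0$, even for quadratic losses whose Hessian has its spectrum in $[1,3]$.
\end{enumerate}
\end{theorem}

The lower bounds follow from Theorems~\ref{thm:matrix} and~\ref{thm:tt} and Corollary~\ref{cor:tdvp}. They require neither a bounded gradient nor a small normal component of the gradient. The upper bounds follow from Theorems~\ref{thm:log}, \ref{thm:quarter}, and~\ref{thm:tucker}.

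\section{Loss descent and convergence properties}\label{sec:descent}

\subsection{Assumptions and the geometry of a sweep}
In this section $\ell$ is $c_l$-smooth. For tensor trains we consider three alternative settings.
\begin{enumerate}[label=(A\arabic*)]
\item The integrator is the PSI and $\eta\le d^{-1/4}/300$.
\item The integrator is the PSI, $\ell$ is quadratic, and $\eta\le1/(100m)$.
\item The integrator is the bc-PSI and $\eta\le1/(100m)$.
\end{enumerate}
Since $m\le3d^{1/4}$, each of them implies $\eta m\le1/100$.

All estimates concern a step that has already been carried out, so its projectors are fixed. Because $\cS_i\subset\cK_i\cap\cK_{i+1}$, the maps
\[
Q_i=P_i-B_i,\qquad R_i=P_i-B_{i-1}
\]
are orthogonal projectors. They describe the directions that leave and enter the sweep at core $i$.

\begin{lemma}[Two orthogonal decompositions]\label{lem:orth}
For $i\ne j$ we have $Q_iQ_j=R_iR_j=0$. The map $\Pi=\sum_iQ_i=\sum_iR_i$ is the orthogonal projector onto $\cK_1+\dots+\cK_d$, and
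\begin{equation}\label{eq:telescope}
P_{i+1}-P_i=R_{i+1}-Q_i,\qquad B_i=\sum_{j>i}(Q_j-R_j).
\end{equation}
\end{lemma}

\begin{proof}
Let $i<j$. The range of $Q_i$ lies in $\cU_i^\perp\otimes\cV_i$, whereas $\cK_j\subset\cU_i\otimes\R^{n_{i+1}}\otimes\dots\otimes\R^{n_d}$. Hence $Q_iP_j=0$. Likewise, the range of $R_j$ lies in $\cU_{j-1}\otimes\cV_{j-1}^\perp$, whereas $\cK_i\subset\R^{n_1}\otimes\dots\otimes\R^{n_{j-1}}\otimes\cV_{j-1}$. Hence $R_jP_i=0$. This proves the orthogonality.

The equality of the two sums and \eqref{eq:telescope} follow from the definitions and $B_0=B_d=0$. Finally, $P_1=R_1$ and \eqref{eq:telescope} give $\Pi P_i=P_i$ for all $i$.
\end{proof}

If $d=2$ and $Y_{1/2}$ has rank $r_1$, then $\Pi=P(Y_{1/2})$. If its rank is smaller, the range of $\Pi$ contains that of $P(Y_{1/2})$.

\subsection{Descent properties of the matrix PSI}
For matrices, the first half of the $S$-step can be charged to the $K$-step and the second half to the $L$-step.

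\begin{theorem}[Loss descent on matrices]\label{thm:matrix}
Let $d=2$ and $\eta\le\ln\frac{1+\sqrt5}{2}$. Then $\mu:=2-e^{\eta}-e^{-2\eta}\ge0$, and the PSI satisfies
\[
\ell(Y_1)\le\ell(Y_0)-\frac{\mu e^{-2\eta}}{2c_l}\,\|\Pi\nabla\ell(Y_{1/2})\|^2 .
\]
\end{theorem}

\begin{proof}
With $s=e^\eta$ we have $\mu=(s-1)(1+s-s^2)/s^2\ge0$. The speed $v$ of a solution of \eqref{eq:forward} or \eqref{eq:backward} satisfies $|\dot v|\le c_lv$ almost everywhere. Thus $v(t)\le e^{c_l|t-t'|}v(t')$ for all $t,t'$.

Put $\alpha=\|P_1\nabla\ell(Y_{1/2})\|$ and $\beta=\|P_2\nabla\ell(z_1)\|$. These are the final speed of $y_1$ and the initial speed of $y_2$. Each flow changes the loss by the integral of its squared speed. So the two forward steps together decrease the loss by at least
\[
(\alpha^2+\beta^2)\int_0^he^{-2c_lt}\,dt=(\alpha^2+\beta^2)\frac{1-e^{-2\eta}}{2c_l}.
\]
Since $\cS_1\subset\cK_1\cap\cK_2$, the speed of $x_1$ is at most $\alpha$ at $t=h$ and at most $\beta$ at $t=0$. Splitting $[0,h]$ at its midpoint shows that the backward step increases the loss by at most $(\alpha^2+\beta^2)(e^\eta-1)/(2c_l)$. The net decrease is therefore at least $\mu(\alpha^2+\beta^2)/(2c_l)$.

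Finally, $c_l\|Y_{1/2}-z_1\|\le(e^\eta-1)\beta$, and so $\|P_2\nabla\ell(Y_{1/2})\|\le e^\eta\beta$. As $\Pi=Q_1+P_2$, we obtain $\|\Pi\nabla\ell(Y_{1/2})\|^2\le e^{2\eta}(\alpha^2+\beta^2)$.
\end{proof}

\subsection{Descent properties on tensor trains}
A long sweep has only one more forward step than backward steps, so a finer argument is needed. We use the notation
\[
g=\nabla\ell(Y_0),\quad \gamma=\|\Pi g\|,\quad G_i=\nabla\ell(y_i),\quad q_i=Q_iG_i,\quad \nu_i^2=\frac1h\int_0^h\|q_i\|^2\,dt .
\]
Define the \emph{drift} $w_i$ by
\begin{equation}\label{eq:drift}
z_i-z_{i-1}=-\int_0^hq_i\,dt+w_i .
\end{equation}
The integrals in \eqref{eq:drift} are mutually orthogonal, but the drifts need not be. For $0\le k\le m$, let $\cD_k$ be the partition of $\{1,\dots,d\}$ into consecutive blocks of length $2^k$, where the last block may be shorter.

\begin{lemma}[Bound on the drift]\label{lem:drift}
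Put $\theta_k=1.02\cdot2^{k/2}\eta$ under (A1), $\theta_k=0.021$ under (A2), and $\theta_k=0$ under (A3). Then $\eta\sum_{k<m}\theta_k\le0.01$ and
\[
\Big\|\sum_{i\in I}w_i\Big\|\le\theta_k\,h\Big(\sum_{i\in I}\nu_i^2\Big)^{1/2}\qquad\text{for all }I\in\cD_k .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\sum_{k<m}2^{k/2}\le3.5\sqrt d$ and $\eta m\le0.01$. We prove the second in each setting.
\begin{enumerate}
\item For the PSI, the difference $e_i=x_i-y_i$ satisfies
\begin{equation}\label{eq:e}
\dot e_i=q_i-B_i\big(\nabla\ell(x_i)-\nabla\ell(y_i)\big),\qquad e_i(h)=0 .
\end{equation}
Thus $w_i=B_ie_i(0)$ and $\max_t\|e_i\|\le h\nu_i+\eta\max_t\|e_i\|$. Consequently,
\begin{equation}\label{eq:ebound}
\max_t\|e_i\|\le1.02\,h\nu_i,\qquad\max_t\|B_ie_i\|\le1.02\,\eta h\nu_i .
\end{equation}
The Cauchy--Schwarz inequality proves the claim under (A1).

\item Assume (A2), and let $A$ be the Hessian. For any linear map $X$ and mutually orthogonal projectors $O_1,\dots,O_d$, we have
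\[
\Big\|\sum_{j>i}O_jXQ_i\Big\|\le m\|X\| .
\]
To see this, group the pairs $i<j$ by the largest $k$ for which they lie in different blocks of $\cD_k$. Each of the $m$ groups is a sum of compressions of $X$ with mutually orthogonal domains and mutually orthogonal ranges. It therefore has norm at most $\|X\|$.

By \eqref{eq:telescope}, it follows that $\|\sum_iB_iXQ_i\|\le2m\|X\|$. The maps $T_n=\sum_i(B_iA)^nQ_i$ satisfy $T_0=\Pi$ and $T_{n+1}=\sum_iB_i(AT_n)Q_i$. Hence $\|T_n\|\le(2mc_l)^n$. Solving \eqref{eq:e} gives $e_i(0)=-\int_0^he^{tB_iA}q_i\,dt$, and so
\[
\sum_{i\in I}w_i=-\sum_{n\ge1}\int_0^h\frac{t^n}{n!}\,T_n\sum_{i\in I}q_i\,dt .
\]
The claim follows because the $q_i$ are orthogonal and $e^{2m\eta}-1\le0.021$.

\item For the bc-PSI and $i<d$, we have $z_{i-1}\in\cK_i$ and $Q_iy_i(h)=0$. Therefore $z_i-z_{i-1}=-Q_iz_{i-1}=-\int_0^hq_i\,dt$, that is, $w_i=0$. Also $w_d=0$, since $Q_d=P_d$.\qedhere
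\end{enumerate}
\end{proof}

\begin{lemma}[Gradients along a sweep]\label{lem:chain}
Under (A1), (A2), or (A3), for all $t\in[0,h]$,
\[
\Big(\sum_{i=1}^d\|q_i(t)-Q_ig\|^2\Big)^{1/2}\le\frac\gamma{10},\qquad \max_i\|y_i(t)-Y_0\|\le\frac{\gamma}{10c_l}.
\]
In particular, $\sum_i\nu_i^2\le(1.1\gamma)^2$.
\end{lemma}

\begin{proof}
For a block $I$, define the seminorm
\[
\|X\|_I^2=\sum_{i\in I}\big(\|Q_iX\|^2+\|R_{i+1}X\|^2\big),\qquad R_{d+1}=0 .
\]
Its square is additive in $I$, and $\sum_{I\in\cD_k}\|X\|_I^2\le2\|\Pi X\|^2$.

For $k<m$, call $(a,b)$ a $k$-pair if $a\equiv1\pmod{2^{k+1}}$ and $b=a+2^k\le d$. Then $I=\{a,\dots,b-1\}$ belongs to $\cD_k$, and Lemma~\ref{lem:orth} gives
\begin{equation}\label{eq:Pdiff}
\|(P_b-P_a)X\|\le\sqrt2\,\|X\|_I .
\end{equation}
Set $D_m(t)=\|y_1(t)-Y_0\|$ and
\[
D_k(t)^2=\sum_{k\text{-pairs}}\|y_b(t)-y_a(t)\|^2\quad(k<m),\qquad
E_k(t)^2=\sum_{I\in\cD_k}\|G_{\min I}(t)-g\|_I^2 .
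\]
Let $E=\sqrt2\,c_l\sum_{k=0}^m\max_tD_k(t)$.

When a block of $\cD_{k+1}$ is split, its left part keeps the first index $a$. Its right part has first index $b$, where $(a,b)$ is a $k$-pair. The triangle inequality thus gives $E_k\le E_{k+1}+\sqrt2c_lD_k$. We also have $E_m\le\sqrt2c_lD_m$. Moreover, every index is joined to $1$ by a chain that uses at most one $k$-pair for each $k$. Hence
\begin{equation}\label{eq:Ebound}
E_k(t)\le E,\qquad c_l\|y_i(t)-Y_0\|\le E .
\end{equation}
Since $\sum_i\|q_i-Q_ig\|^2\le E_0^2$, we have $\sum_i\nu_i^2\le(\gamma+E)^2$. It remains to show that $E\le\gamma/10$.

For a $k$-pair, \eqref{eq:forward} gives
\[
y_b(t)-y_a(t)=z_{b-1}-z_{a-1}-\int_0^t\big(P_b(G_b-G_a)+(P_b-P_a)G_a\big)\,ds .
\]
Take the Euclidean norm over all $k$-pairs. By \eqref{eq:drift} and Lemma~\ref{lem:drift}, the differences $z_{b-1}-z_{a-1}$ contribute at most $(1+\theta_k)h(\gamma+E)$. By Minkowski's inequality, the first integrand contributes at most $\eta\max_tD_k$. By \eqref{eq:Pdiff} and \eqref{eq:Ebound}, the second contributes at most $\sqrt2h(E+\sqrt2\gamma)$. Therefore
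\[
(1-\eta)\max_tD_k\le(3+\theta_k)h(\gamma+E)\qquad(k<m).
\]
Equation \eqref{eq:forward} with $i=1$ gives $(1-\eta)\max_tD_m\le h\gamma$. Summing over $k$ yields
\[
E\le1.5\,\eta\Big(4m+\sum_{k<m}\theta_k\Big)(\gamma+E)\le0.075\,(\gamma+E),
\]
and so $E\le\gamma/10$.
\end{proof}

\begin{theorem}[Loss descent on tensor trains]\label{thm:tt}
Under (A1), (A2), or (A3),
\[
\ell(Y_1)\le\ell(Y_0)-\frac h2\,\|\Pi\nabla\ell(Y_0)\|^2 .
\]
\end{theorem}

\begin{proof}
Assume first (A2) or (A3). Sum \eqref{eq:drift} over $i$, and apply Lemma~\ref{lem:chain} and Lemma~\ref{lem:drift} with $k=m$. This gives $Y_1-Y_0=-h\Pi g+\rho$, where $\rho$ lies in the range of $\Pi$ and $\|\rho\|\le0.13h\gamma$. By \eqref{eq:taylor},
\[
\ell(Y_1)-\ell(Y_0)\le\big(-0.87+\tfrac\eta2\cdot1.13^2\big)h\gamma^2\le-\tfrac12h\gamma^2 .
\]

Under (A1), the bound on the total drift can be much larger than $h\gamma$. We instead compute $\Delta_i=\ell(z_i)-\ell(z_{i-1})$ in two ways and eliminate the leading contribution of $w_i$. Let $s_i=B_i(\nabla\ell(x_i)+\nabla\ell(y_i))$, which is Lipschitz continuous in $t$. Using $x_i(h)=y_i(h)$, equation \eqref{eq:e}, and integration by parts, we find
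\begin{align}
\Delta_i&=\int_0^h\big(\|\dot x_i\|^2-\|\dot y_i\|^2\big)\,dt
=-h\nu_i^2-\int_0^h\langle s_i,B_i\dot e_i\rangle\,dt\notag\\
&=-h\nu_i^2+\langle s_i(0),w_i\rangle+\int_0^h\langle\dot s_i,B_ie_i\rangle\,dt .\label{eq:first}
\end{align}
On the other hand, apply \eqref{eq:taylor} at both $z_i$ and $z_{i-1}$. It shows that $2\Delta_i$ differs from $\langle\nabla\ell(z_i)+\nabla\ell(z_{i-1}),e_i(0)\rangle$ by at most $c_l\|e_i(0)\|^2$. Inserting \eqref{eq:drift} and using $\|Q_i\nabla\ell(z_i)-q_i(0)\|\le c_l\|e_i(0)\|$ gives
\begin{equation}\label{eq:second}
2\Delta_i=\langle s_i(0),w_i\rangle-2\Big\langle q_i(0),\int_0^hq_i\,dt\Big\rangle+\rho_i,\qquad|\rho_i|\le2c_l\|e_i(0)\|^2 .
\end{equation}
Subtracting \eqref{eq:first} from \eqref{eq:second} and completing the square yields
\[
\Delta_i=\int_0^h\|q_i(t)-q_i(0)\|^2\,dt-h\|q_i(0)\|^2-\int_0^h\langle\dot s_i,B_ie_i\rangle\,dt+\rho_i .
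\]

By Lemma~\ref{lem:chain}, the first two terms sum over $i$ to at most $(0.04-0.81)h\gamma^2$. The same lemma and \eqref{eq:ebound} give $\|\dot y_i\|\le1.1\gamma$ and $\|\dot x_i\|\le\|\dot y_i\|+c_l\|e_i\|\le1.2\gamma$. Hence $\|\dot s_i\|\le2.3c_l\gamma$ almost everywhere. By \eqref{eq:ebound}, the last two terms are at most $3\eta^2h\gamma\nu_i+3\eta h\nu_i^2$. Since $\sum_i\nu_i\le1.1\sqrt d\,\gamma$, we conclude that
\[
\ell(Y_1)-\ell(Y_0)\le\big(-0.77+3.3\,\eta^2\sqrt d+3.63\,\eta\big)h\gamma^2\le-\tfrac12h\gamma^2 .\qedhere
\]
\end{proof}

Now let $H$ be a Hermitian operator on a real or complex tensor space, with spectral width $W=\lambda_{\max}(H)-\lambda_{\min}(H)>0$. Write $\mathcal E(\psi)=\langle\psi,H\psi\rangle/\|\psi\|^2$. A sweep of imaginary-time one-site TDVP \cite{haegeman} is a PSI step for $\dot\psi=-H\psi$, followed by normalization.

\begin{corollary}[Energy descent of imaginary-time TDVP]\label{cor:tdvp}
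If $\|\psi_0\|=1$ and $hW\le1/(100m)$, then
\[
\mathcal E(\psi_1)\le\mathcal E(\psi_0)-0.8\,h\,\|\Pi(H-\mathcal E(\psi_0))\psi_0\|^2 .
\]
\end{corollary}

\begin{proof}
The preceding proofs hold for complex tensors with the real part of the inner product. Shifting $H$ by a constant only rescales the substeps. We may therefore apply (A2) to $\ell(Y)=\frac12\langle Y,(H-\mathcal E(\psi_0))Y\rangle$, with $c_l=W$. Here $\ell(\psi_0)=0$ and $\gamma\le W$, so $0.9\le\|Y_1\|\le1.1$ by Lemma~\ref{lem:chain}. Thus $\mathcal E(\psi_1)-\mathcal E(\psi_0)=2\ell(Y_1)/\|Y_1\|^2\le-h\gamma^2/1.21$.
\end{proof}

\begin{remark}
A right-to-left sweep is the same algorithm with the modes relabeled, so the results cover the symmetric second-order integrator. Lemma~\ref{lem:orth} is preserved under direct sums, so they also cover networks whose layers perform their substeps simultaneously.
\end{remark}

\begin{remark}
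If the forward steps of the bc-PSI are single explicit Euler steps, part 3 of the proof of Lemma~\ref{lem:drift} gives $z_i=z_{i-1}-hQ_i\nabla\ell(z_{i-1})$. By \eqref{eq:taylor}, that scheme descends for $h\le2/c_l$. This is the range obtained in \cite[Theorem~5.8]{ksw} for the augmented method before truncation.
\end{remark}

\subsection{Convergence of the PSI}
Let $Y_k$ be the result of $k$ steps, let $\Pi_k$ be the projector of the step from $Y_k$, and put $\gamma_k=\|\Pi_k\nabla\ell(Y_k)\|$. The next proof applies the {\L}ojasiewicz argument of \cite{ama} to the cores, in the spirit of \cite{uschmajew}.

\begin{theorem}[Convergence with exact gradients]\label{thm:conv}
Assume (A1), (A2), or (A3) with a constant learning rate. Then
\[
\sum_{k\ge0}\gamma_k^2\le\frac2h\big(\ell(Y_0)-\inf\ell\big).
\]
If $\ell$ is real analytic and $(Y_k)$ is bounded, then $Y_k$ converges to a point $\bar Y$, possibly of lower rank, with $P(\bar Y)\nabla\ell(\bar Y)=0$. Under the condition of Corollary~\ref{cor:tdvp}, the TDVP iterates likewise converge to a state $\bar\psi$ with $P(\bar\psi)(H-\mathcal E(\bar\psi))\bar\psi=0$.
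\end{theorem}

\begin{proof}
The first claim follows by summing Theorem~\ref{thm:tt}. For the second, write $Y_k=\tau(C^k)$, where $\tau$ is the multilinear map from cores to tensors and $C^k$ is the right-orthogonal representation used in the step. These cores are bounded.

Let $X$ be the derivative of $\tau$ at $C^k$ in the direction of a unit perturbation of core $i$. For $i=1$, it is a unit element of $\cK_1$. For $i\ge2$, it has the form $X=(\mathrm{Id}\otimes M)Y_k$, where $M$ acts on modes $i,\dots,d$, maps into $\R^{n_i}\otimes\cV_i$, and has norm at most one. Since $(\mathrm{Id}\otimes M)z_{i-1}\in\cK_i$, Lemma~\ref{lem:chain} gives
\[
|\langle\nabla\ell(Y_k),X\rangle|\le\gamma_k\|z_{i-1}\|+\|\nabla\ell(Y_k)\|\,\|Y_k-z_{i-1}\|=O(\gamma_k).
\]
Hence $\|\nabla(\ell\circ\tau)(C^k)\|=O(\gamma_k)$, uniformly in $k$.

Let $a_k=\ell(Y_k)-\lim_j\ell(Y_j)\ge0$. The {\L}ojasiewicz inequality states that an analytic function $f$ satisfies $|f-f(\bar x)|^\vartheta\le c\|\nabla f\|$ near any point $\bar x$, for some $\vartheta\in[\frac12,1)$ and $c>0$. Apply it to $\ell\circ\tau$ on a finite cover of the accumulation points of $(C^k)$. This gives $a_k^\vartheta=O(\gamma_k)$ for some $\vartheta<1$. For large $k$ with $a_k>0$, concavity then yields
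\[
a_k^{1-\vartheta}-a_{k+1}^{1-\vartheta}\ge(1-\vartheta)a_k^{-\vartheta}\,\tfrac h2\gamma_k^2\ge c'\gamma_k
\]
with a constant $c'>0$. If $a_k=0$, then $\gamma_k=0$. So $\sum_k\gamma_k<\infty$, and $Y_k$ converges because $\|Y_{k+1}-Y_k\|\le\gamma_k/(10c_l)$.

Along a subsequence, all spaces $\cU_i$ and $\cV_i$ converge. The points $z_i$ tend to $\bar Y$, so the limit spaces contain $\cU_i(\bar Y)$ and $\cV_i(\bar Y)$. As $\gamma_k\to0$, the gradient at $\bar Y$ is orthogonal to every summand in \eqref{eq:tangent}.

For TDVP, repeat the argument with $\mathcal E/2$, which is analytic near the unit sphere. Use Corollary~\ref{cor:tdvp} and note that normalization at most doubles the length of a step.
\end{proof}

We turn to stochastic gradients. Suppose that the batch losses $\ell_\xi$ are $c_l$-smooth and satisfy $\E\nabla\ell_\xi(Y)=\nabla\ell(Y)$ and $\E\|\nabla\ell_\xi(Y)-\nabla\ell(Y)\|^2\le\sigma^2$. Let each of the $N=2d-1$ substeps of the PSI use a fresh independent batch, drawn after its projector has been chosen. The standard analysis of \cite{gl} then carries over.

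\begin{theorem}[Convergence with stochastic gradients]\label{thm:sgd}
For deterministic learning rates with $h_kc_l\le1/(4N^2)$,
\[
\sum_{k<T}h_k\E\gamma_k^2\le2\big(\ell(Y_0)-\inf\ell\big)+4N^2c_l\sigma^2\sum_{k<T}h_k^2 .
\]
For matrices, moreover, $\E\|P(Y_{k+1/2})\nabla\ell(Y_{k+1/2})\|^2\le3\,\E\gamma_k^2+h_kc_l\sigma^2$.
\end{theorem}

\begin{proof}
Condition on the start of a step. Let substep $j$ have projector $O_j$, batch $\xi_j$, and sign $\epsilon_j$, which is $1$ for a forward and $-1$ for a backward step. Then $\sum_j\epsilon_jO_j=\Pi$. Put $g_j=\nabla\ell_{\xi_j}(Y_0)$ and $\Gamma^2=\E\|\Pi g\|^2$. Since $O_j$ is independent of $\xi_j$,
\[
\E\sum_j\epsilon_j\langle g,O_jg_j\rangle=\Gamma^2,\qquad\E\|O_jg_j\|^2\le\Gamma^2+\sigma^2 .
\]
Let $D$ be the largest distance from $Y_0$ attained during the step. Then $D\le h\sum_j\|O_jg_j\|+N\eta D$. As $N\eta\le1/12$, we obtain $\E D^2\le1.2N^2h^2(\Gamma^2+\sigma^2)$. Furthermore,
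\[
Y_1-Y_0=-h\sum_j\epsilon_jO_jg_j+\rho,\qquad\Pi\rho=\rho,\quad\|\rho\|\le N\eta D .
\]
By \eqref{eq:taylor} and the Cauchy--Schwarz inequality,
\[
\E\ell(Y_1)-\ell(Y_0)\le-h\Gamma^2+2N^2\eta h(\Gamma^2+\sigma^2)\le-\tfrac h2\Gamma^2+2N^2c_lh^2\sigma^2 .
\]
Summation gives the first claim. The second follows from $\|P(Y_{1/2})\nabla\ell(Y_{1/2})\|\le\|\Pi g\|+c_lD$, with $N=3$ and $\eta\le1/36$.
\end{proof}

If $\ell$ is bounded below, learning rates of order $T^{-1/2}$ give the usual rate $\min_{k<T}\E\gamma_k^2=O(T^{-1/2})$. The Robbins--Monro conditions give $\liminf_k\E\gamma_k^2=0$.

\section{Counterexamples}\label{sec:examples}

\subsection{Reduction to a coordinate model}
Consider a function $F$ of finitely many real coordinates. Assign to coordinate $j$ an interval $[l_j,l_j']$ of integers in $[1,d]$. The \emph{model sweep} does the following for $i=1,\dots,d$. It follows the gradient flow of $F$ forward for time $h$ in the coordinates with $l_j\le i\le l'_j$. It then follows the flow backward for time $h$ in the coordinates with $l_j\le i<l_j'$. After a translation, we may assume that it starts at zero.

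Let $P_i^*$ and $B_i^*$ be the projectors built from the spaces $\cU_i(Y_*)$ and $\cV_i(Y_*)$ of a tensor $Y_*$. We say that $Y_*$ and orthonormal tensors $f_j$ \emph{realize} the intervals if
\begin{equation}\label{eq:realize}
P_i^*f_j=\mathbf 1_{\{l_j\le i\le l_j'\}}f_j,\qquad B_i^*f_j=\mathbf 1_{\{l_j\le i<l_j'\}}f_j .
\end{equation}
We identify the coordinate space with the span of the $f_j$.

\begin{lemma}[Realization of the model]\label{lem:model}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Any $n$ intervals can be realized with ranks $2n$, mode sizes $3n$, and $Y_*\perp f_j$ for all $j$.
\item Assume \eqref{eq:realize}. Let $\Phi(X)=F(X_\parallel)+\mu\|X_\perp\|^2$ with $\mu\in\{0,1\}$, where $X_\parallel$ and $X_\perp$ are the components in and orthogonal to the coordinate space. Let $\ell_\Lambda$ be losses with uniformly Lipschitz gradients such that $\ell_\Lambda(\Lambda Y_*+\cdot)\to\Phi$ in $C^1_{\mathrm{loc}}$ as $\Lambda\to\infty$. Apply the PSI to $\ell_\Lambda$ from $Y_0=\Lambda Y_*$, with the ranks of $Y_*$. Then $Y_1-Y_0$ converges to the result of the model sweep.
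\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:model}. Taking $\ell_\Lambda=\Phi(\cdot-\Lambda Y_*)$ shows that a strict increase in the model gives a strict increase for the PSI. Our tensor train examples therefore have large singular values.

The quadratic examples use a coordinate that moves during a forward step and returns to zero at its end. The backward step does not see this excursion and cannot undo its effect.

\begin{lemma}[Effect of an excursion]\label{lem:exc}
Let $\lambda\ge0$, $\beta,p\in\R^k$, and $b=\|\beta\|$. Let $\varphi$ solve $-\ddot\varphi+b^2\varphi=e^{\lambda t}$ with $\varphi(0)=\varphi(h)=0$, and put
\[
J=\frac{\int_0^h\varphi\,dt}{1+\lambda\dot\varphi(0)}>0 .
\]
There is $c\in\R$ with the following property. For
\[
F(u,v)=cu+\langle p,v\rangle+u\langle\beta,v\rangle+\tfrac\lambda2\big(u^2+\|v\|^2\big),
\]
the forward flow in $(u,v)$ from zero ends with $u(h)=0$, and the subsequent backward flow in $v$ ends at $v=J\langle\beta,p\rangle\beta$. In particular, $F$ increases by at least $J\langle\beta,p\rangle^2$.
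\end{lemma}

\begin{proof}
The maximum principle gives $\varphi>0$ on $(0,h)$, so $J>0$. Put $\kappa=\langle\beta,p\rangle/(1+\lambda\dot\varphi(0))$ and $c=\kappa\dot\varphi(0)$. In the variables $\tilde u=e^{\lambda t}u$ and $\tilde v=e^{\lambda t}v$, the forward flow is
\[
\dot{\tilde u}=-ce^{\lambda t}-\langle\beta,\tilde v\rangle,\qquad\dot{\tilde v}=-e^{\lambda t}p-\tilde u\beta .
\]
Hence $\ddot{\tilde u}=\kappa e^{\lambda t}+b^2\tilde u$, with $\tilde u(0)=0$ and $\dot{\tilde u}(0)=-c$. The solution is $\tilde u=-\kappa\varphi$. The backward flow removes the contribution of $-e^{\lambda t}p$ to $\tilde v$ and leaves $\kappa\beta\int_0^h\varphi\,dt$.
\end{proof}

For $\lambda=0$ and $b>0$ one has $J=b^{-2}\big(h-\frac2b\tanh\frac{bh}2\big)$. Rescaling the boundary value problem to $[0,1]$ gives $J=\frac{h^3}{12}(1+O(h))$, uniformly for $b\le1$ and $\lambda\le2$.

\subsection{Quadratic losses and imaginary-time evolution}

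\begin{theorem}[The logarithm is necessary]\label{thm:log}
For every $d\ge2$, a PSI step with $\eta=4\sqrt2$ can increase a quadratic loss. For all large $d$, a step with $h=12/\ln d$ can increase a quadratic loss whose Hessian has its spectrum in $[1,3]$. For every $d\ge2$, imaginary-time TDVP can increase the energy with $hW\le C/\ln d$.
\end{theorem}

\begin{proof}
\leavevmode
\begin{enumerate}
\item Take coordinates $u_1,u_d,v$ with intervals $[1,1]$, $[d,d]$, $[1,d]$, and let
\[
F=c_1u_1+c_du_d+v+(u_1+u_d)v/\sqrt2 .
\]
This function is $1$-smooth. Choose $c_1$ and then $c_d$ by Lemma~\ref{lem:exc} with $\lambda=0$, applied relative to the current point. The substeps at cores $2,\dots,d-1$ cancel. Each excursion adds $J/2$ to $v$, and the missing final backward step subtracts $h$. The change in $F$ is $J-h>h-4\sqrt2$, which is positive for $h=4\sqrt2$.

\item Let $n=d-1$. For $i=1,\dots,n$, take coordinates $u_i$ and $v_i$ with intervals $[i,i]$ and $[i,d]$. Put $M_{ik}=1/(\pi(i-k))$ for $i\ne k$ and $M_{ii}=0$. Hilbert's inequality states that $\|M\|\le1$. So the Hessian of
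\[
F(u,v)=\langle c,u\rangle+\langle\mathbf 1,v\rangle+u^\top Mv+\|u\|^2+\|v\|^2
\]
has its spectrum in $[1,3]$.

Suppose that $u=0$ and $v\ge0$ entrywise before core $i$. Relative to this point, the restriction of $F$ to the active coordinates has the form in Lemma~\ref{lem:exc}, up to a constant. The parameters are $\lambda=2$, $\beta=(M_{ik})_{k\le i}\ge0$, and $p=(1+2v_k)_{k\le i}$. Choose $c_i$ accordingly, which does not affect earlier substeps. After the backward step we again have $u=0$ and $v\ge0$.

Since $\langle\beta,p\rangle\ge(\ln i)/\pi$, the value $F_n$ after core $n$ satisfies, for small $h$,
\[
F_n\ge\frac{h^3}{13\pi^2}\sum_{i=1}^n\ln^2i\ge\frac{h^3}{13\pi^2}\,n(\ln n-1)^2 .
\]
The last forward step moves only $v$. It decreases $F$ by at most $h\|\mathbf 1+2v\|^2=h(n+4F_n)$. The final value is at least $(1-4h)F_n-hn$. For $h=12/\ln d$ and large $d$ this is positive, because $144>13\pi^2$. Apply Lemma~\ref{lem:model} with $\mu=1$.

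\item Realize either example by Lemma~\ref{lem:model}(a) with $\mu=0$, and write $\Phi(X)=\langle g,X\rangle+\frac12\langle X,AX\rangle$. Then $AY_*=0$ and $g\perp Y_*$. Viewing tensors as vectors, set
\[
H_\Lambda=A+\frac{gY_*^\top+Y_*g^\top}{\Lambda\|Y_*\|^2},\qquad\ell_\Lambda(Y)=\tfrac12\langle Y,H_\Lambda Y\rangle .
\]
We have $\ell_\Lambda(\Lambda Y_*+X)=\langle g,X\rangle+\frac12\langle X,H_\Lambda X\rangle$ and $H_\Lambda\to A$. For large $\Lambda$, Lemma~\ref{lem:model}(b) gives $\mathcal E(Y_1)>0=\mathcal E(Y_0)$, while $W\le4$.\qedhere
\end{enumerate}
\end{proof}

\subsection{General smooth losses}
In the next example, each forward step is diverted from a gradient line and rejoins it with a delay. The backward step retraces the undisturbed line and overshoots.

\begin{theorem}[The exponent $1/4$ is sharp]\label{thm:quarter}
There is an absolute constant $C$ such that, for all large $d$, a PSI step with $h=(3/(d-1))^{1/4}$ can increase a $C$-smooth loss. The ranks can be taken equal to two and the mode sizes equal to three.
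\end{theorem}

\begin{proof}
Take coordinates $v_1,v_2$ with interval $[1,d]$, and coordinates $u_i$ with intervals $[i,i]$ for $i<d$. They are realized by $Y_*=e_1^{\otimes d}+e_2^{\otimes d}$ and the tensors $e_1^{\otimes d}$, $e_2^{\otimes d}$, and $e_1^{\otimes(i-1)}\otimes e_3\otimes e_1^{\otimes(d-i)}$. Below, $h$ is small and all constants are independent of $h$ and $d$.
\begin{enumerate}
\item \emph{The diverted curve.} Fix a smooth $\omega\ge0$ supported in $[\frac14,\frac34]$ with $\int\omega=2$. Put
\[
\alpha(t)=h^4\omega(t/h),\qquad a(t)=e^{-t}-\alpha(t),\qquad\rho=\dot\alpha+\alpha=-\dot a-a .
\]
Define $b$ on $[0,h]$ by $b(0)=0$ and $\dot b=\frac12(1+\sqrt{1+4\rho\dot a})$, so that
\begin{equation}\label{eq:b}
\dot b\,(\dot b-1)=\rho\dot a .
\end{equation}
We have $\rho=O(h^3)$ and $\dot\rho=O(h^2)$, and $\dot a,\ddot a$ are bounded on $[0,h]$. Hence $\dot b$ is close to one and $\ddot b$ is bounded. It follows that $a(t)=\Gamma(b(t))$ for some $\Gamma\in C^2(\R)$ with uniformly bounded first and second derivatives.

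By \eqref{eq:b}, $1-\dot b\ge-\rho\dot a$. The delay $\kappa=h-b(h)$ therefore satisfies
\[
\kappa\ge\int_0^h(\dot\alpha+\alpha)(e^{-t}+\dot\alpha)\,dt=\int_0^h\big(2e^{-t}\alpha+\dot\alpha^2\big)\,dt\ge2h^5 .
\]

\item \emph{The loss.} Let $\delta=h^3$. Fix a smooth $\chi$ that equals one near zero and vanishes on $[\frac1{25},\infty)$. Define
\begin{align*}
F&=\tfrac12v_1^2-v_2-h^2\sum_{i<d}u_i+\sum_{i<d}\Theta_i,\\
\Theta_i&=\delta^2\,(\omega'+h\omega)\Big(\frac{u_i}\delta\Big)\,
\sin\Big(\frac{v_1-\Gamma(v_2+(i-1)\kappa)}\delta\Big)\,
\chi\Big(\sum_{j<i}\frac{(u_j-\delta)^2}{\delta^2}+\sum_{j>i}\frac{u_j^2}{\delta^2}\Big).
\end{align*}
For $k\le2$, each of the three factors after $\delta^2$ has a $k$th derivative of norm $O(\delta^{-k})$. So $\|\nabla^2\Theta_i\|=O(1)$. On the support of $\Theta_i$, the coordinate $u_i$ lies in $[\delta/4,3\delta/4]$ and every other $u_j$ lies within $\delta/5$ of $\{0,\delta\}$. The supports are thus disjoint, and $F$ is $C$-smooth.

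\item \emph{The sweep.} Start at $v=(1,0)$ and $u=0$. We claim that before core $i$,
\[
v=(1,-(i-1)\kappa),\qquad u_j=\delta\ \ (j<i),\qquad u_j=0\ \ (j\ge i).
\]
Assume this for some $i<d$. Consider the curve $v=(a(t),b(t)-(i-1)\kappa)$, $u_i=h^2t$, with the other $u_j$ fixed. Near this curve, $\Theta_j=0$ for $j\ne i$. On it, the sine in $\Theta_i$ vanishes and $\chi=1$. By \eqref{eq:b},
\[
\partial_{v_1}\Theta_i=\rho,\qquad\partial_{v_2}\Theta_i=-\rho\dot a/\dot b=1-\dot b,\qquad\partial_{u_i}\Theta_i=0 .
\]
So the curve solves the forward step. It ends at $v=(e^{-h},h-i\kappa)$ and $u_i=\delta$. All $\Theta_j$ vanish near the backward trajectory, which therefore ends at $v=(1,-i\kappa)$. This proves the claim.
\end{enumerate}
Each core $i<d$ increases $F$ by $\kappa-h^2\delta\ge h^5$. The last forward step decreases $F$ by $h+\frac12(1-e^{-2h})\le2h$. The total change is at least $(d-1)h^5-2h=h>0$, and Lemma~\ref{lem:model}(b) applies.
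\end{proof}

\subsection{Tucker tensors}
In a tensor train, the space of each backward step lies in that of the next forward step. This fails in the Tucker format. A later basis update can remove the direction in which the loss was increased.

\begin{theorem}[No robust descent on Tucker tensors]\label{thm:tucker}
For every $h>0$, there are a quadratic loss on $\R^{3\times3\times3}$ with Hessian spectrum in $[1,3]$ and a tensor $Y_0$ of multilinear rank $(2,2,2)$ for which the Tucker PSI gives $\ell(Y_1)>\ell(Y_0)$.
\end{theorem}

\begin{proof}
Write $e_{ijk}=e_i\otimes e_j\otimes e_k$. Take $F$ and $J$ from Lemma~\ref{lem:exc} with $\lambda=2$ and $\beta=p=1$. For $\varepsilon>0$, set
\begin{align*}
\ell(Y)&=F(Y_{311},Y_{122}+J)-\varepsilon Y_{232}+\sum_{ijk\notin\{311,122\}}(Y-e_{111})_{ijk}^2,\\
Y_0&=e_{111}+\varepsilon^2e_{222}-Je_{122}.
\end{align*}
Then $\ell(Y_0)=\varepsilon^4$ and $\ell(e_{111})=J+J^2$. It suffices to show that $Y_1\to e_{111}$ as $\varepsilon\to0$.
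\begin{enumerate}
\item In mode one, the $K$-step acts on $\R^3\otimes\operatorname{span}(e_1\otimes e_1,e_2\otimes e_2)$. The entries $Y_{311}$ and $Y_{122}+J$ perform the excursion of Lemma~\ref{lem:exc}, and $Y_{222}$ decays to $\varepsilon^2e^{-2h}$. Hence $\mathcal W_1=\operatorname{span}(e_1,e_2)$, and the $S$-step ends at $e_{111}+\varepsilon^2e_{222}$.

\item In mode two, the $K$-step has the solution
\[
e_{111}+e_2\otimes k(t)\otimes e_2,\qquad k(t)=\varepsilon^2e^{-2t}e_2+\tfrac\varepsilon2(1-e^{-2t})e_3 .
\]
So $\mathcal W_2=\operatorname{span}(e_1,f)$ with $f=k(h)/\|k(h)\|$, and $f\to e_3$ as $\varepsilon\to0$. The $S$-step retraces the coefficient $\langle f,k(t)\rangle>0$ of $e_2\otimes f\otimes e_2$. It ends at
\[
Z=e_{111}+\varepsilon^2\langle f,e_2\rangle\,e_2\otimes f\otimes e_2 .
\]

\item In mode three, the $K$-step changes only this coefficient, which stays positive. Thus $\mathcal W_3=\operatorname{span}(e_1,e_2)$, and the $S$-step returns to $Z$.
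\end{enumerate}
Up to $O(\varepsilon)$, the gradient at $Z$ is a fixed combination of $e_{311}$ and $e_{122}$. The projection onto $\mathcal W_1\otimes\mathcal W_2\otimes\mathcal W_3$ annihilates $e_{311}$ and maps $e_{122}$ to a tensor of norm $\langle f,e_2\rangle\to0$. The initial speed of the core step therefore tends to zero, and so does its displacement. Since $Z\to e_{111}$, we obtain $Y_1\to e_{111}$.
\end{proof}

\subsection{Discussion}
On matrices and tensor trains, the backward substeps do not prevent robust descent or convergence, and neither property requires augmentation. On long tensor trains, the backward correction has a provable benefit for general smooth losses: it raises the admissible value of $hc_l$ from order $d^{-1/4}$ to at least order $1/\log d$. On Tucker tensors, no learning rate condition involving only $c_l$ ensures descent.

We have not optimized the absolute constants, and we do not claim that the bound for the bc-PSI or the dependence on $d$ in Theorem~\ref{thm:sgd} is sharp. The logarithmic example uses ranks that grow with $d$, and its Hamiltonian is not local. It remains open whether the logarithm is needed at bounded rank.

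\appendix
\section{Proof of Lemma~\ref{lem:model}}\label{app:model}

\begin{proof}
(a) Index the standard basis of each mode by the $3n$ letters $\mathtt x_j,\mathtt y_j,\mathtt z_j$. Identify words of length $d$ with the corresponding basis tensors. Set
\[
f_j=\mathtt x_j^{\,d},\qquad
Y_*=\sum_{j=1}^n\Big(\mathtt x_j^{\,l_j'-1}\,\mathtt y_j^{\,d-l_j'+1}+\mathtt z_j^{\,l_j}\,\mathtt x_j^{\,d-l_j}\Big).
\]
None of the $2n$ words in $Y_*$ equals any $f_j$. Their first letters are distinct, and so are their last letters. Each unfolding of $Y_*$ therefore has $2n$ unit entries, in distinct rows and columns. So $\cU_i(Y_*)$ is spanned by the prefixes of length $i$, and $\cV_i(Y_*)$ by the suffixes of length $d-i$. The word $\mathtt x_j^{\,k}$ is a prefix exactly when $k\le l_j'-1$, and a suffix exactly when $k\le d-l_j$. This gives \eqref{eq:realize}.

(b) Write every point of the step as $\Lambda Y_*+X$. Each substep reads $\dot X=\mp O\nabla\ell_\Lambda(\Lambda Y_*+X)$ for an orthogonal projector $O$. By Gronwall's inequality, $X$ stays bounded uniformly in $\Lambda$. Hence $y_i(h)/\Lambda\to Y_*$.

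The $i$th unfolding of $y_i(h)$ has rank at most $r_i$, and that of $Y_*$ has rank exactly $r_i$. For large $\Lambda$, the space $\cU_i$ is therefore the column space of the former, and it converges to $\cU_i(Y_*)$. The spaces $\cV_i$ equal $\cV_i(Y_*)$. Thus $P_i\to P_i^*$ and $B_i\to B_i^*$.

By continuous dependence of solutions on the vector field and the initial value, the substeps converge one after another to the flows of $\Phi$ with projectors $P_i^*$ and $B_i^*$. By \eqref{eq:realize}, these flows remain in the coordinate space, where they form the model sweep.
\end{proof}

\end{document}
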